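# Semantically Secure Over-the-Air Federated Learning Without Channel Alignment: A Shared-Key Analog Cipher and Its Power Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analog over-the-air federated learning is usually protected by artificial noise, which only limits the accuracy of an eavesdropper's estimate. We show that it can be encrypted outright, and we determine the cost. Suppose that $N$ devices share a fresh secret key and that the channel gains are constant within a round. We construct a cipher in which every real linear combination of ciphertexts decrypts, by one orthogonal projection, to the same combination of the scaled gradients. Neither alignment nor modular arithmetic is used. An eavesdropper without the key has advantage at most $\delta$, even if she receives every ciphertext separately and without noise.

For any slack $\mu\in(0,1]$, a $d$-dimensional gradient takes $d+O(\mu^{-2}N^2\log^2(N/\delta))$ channel uses, and energy budgets $P_n$ support all amplitudes $u_n$ with $\sum_n u_n^2/P_n\le 1/(1+\mu)$. Conversely, every peak-limited cipher with linear decryption satisfies $\sum_n u_n^2/P_n\le 1+N\delta$. With equal budgets, encryption therefore costs a factor $N$ in signal power. For fixed $N$, $d\to\infty$, $(1+o(1))d$ channel uses and vanishing leakage, we find the exact minimax error over all schemes, linear or not. We also give nearly matching bounds at logarithmic bandwidth expansion when the fading is unknown to the devices. Finally, suppose that differential privacy against a single-antenna base station is also required. At fixed signal-to-noise ratio and privacy level, adding semantic security then raises the noise variance only by a factor $1+O(N/d)$ as $d/N\to\infty$.

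**Index Terms.** Federated learning, over-the-air computation, semantic security, differential privacy, analog encryption.

## I. Introduction

In federated learning (FL) [2], devices train a model by repeatedly sending gradients to a base station (BS). Over-the-air FL (OTA-FL) lets the wireless channel add these gradients [3], [4]. This has two benefits. The bandwidth does not grow with the number of devices, and the amplitudes of similar gradients add coherently.

The gradients face two threats. A curious BS may study the aggregate, which is commonly countered by differential privacy (DP) obtained from channel or artificial noise [5]–[7]. An eavesdropper (Eve) may also listen to the uncoded transmissions. Yan et al. [1] treat both threats together. Their channel-weighted post-processing (CWPP) accepts whatever weights the channel assigns, so that devices need not align their signals, and their scheduler turns some devices into jammers. They measure security by Eve's mean square error (MSE). This notion is due to Frey, Bjelaković and Stańczak [8], who also formulated semantic security for over-the-air computation and left it open in their keyless setting.

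Shared secrets give more options, but the standard ones fit unaligned analog aggregation poorly. Zero-forced Gaussian masks [9], [10] are designed from the channel gains and guarantee MSE-security. The leakage of a Gaussian mask falls only in inverse proportion to its amplitude (see [11]), so leakage $\delta$ costs a power factor of order $\delta^{-2}$. Pads on the torus [12] and lattice methods [13] give perfect secrecy, but their wrap-around terms disappear only when the gains are aligned to integers. Homomorphic encryption has been combined with wireless superposition for a payload of one scalar per device [14].

This leaves a basic question. Can unaligned analog aggregation of whole gradients be made semantically secure, and at what price? We answer it for devices that share a key.

### A. Contributions

- **An analog cipher.** For gains that are constant within a round, we give a semantically secure cipher whose decrypted output has exactly the CWPP form (Theorem 1). Its overhead does not depend on $d$, and its power cost does not depend on $\delta$. Secret rotations are a classical tool [15], [16], but they preserve the inner products between devices. Our main new step removes this leakage with short tags that each device computes alone. The tags are cascades of Gaussian sketches [17], in which each sketch repairs the error distribution of the previous one.

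- **Security on top of privacy.** A single-antenna BS learns only the weighted sum (Lemma 2). When DP limits the amplitudes, as it does for large models at fixed signal-to-noise ratio (SNR), encryption costs asymptotically no further accuracy (Corollary 1).

- **The exact power cost.** For peak-limited ciphers with linear decryption, the amplitudes achievable with vanishing leakage form an ellipsoid, however much bandwidth is allowed (Theorem 2). For fixed $N$ and $(1+o(1))d$ channel uses, our cipher is asymptotically optimal among all schemes, including the constant (Theorem 3).

- **The general case.** Let the fading be continuous and unknown to the devices. Then nonlinear coding cannot remove the factor $N$, except for factors polynomial in the bandwidth expansion and in $\log N$, when the SNR lies between $1/N$ and a power of $N$ (Theorem 4). A second cipher, whose receiver knows the gains, nearly matches this bound in every dimension (Theorem 5).

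### B. Organization

Section II gives the model. Section III presents the cipher and analyzes its security, privacy and convergence. Section IV establishes the limits, and Section V concludes. The proofs are in the appendices.

## II. System Model and Preliminaries

### A. Federated Learning over the Air

In one round, device $n\in\{1,\dots,N\}$, $N\ge2$, holds a gradient $g_n$ in the unit ball $\mathbb B\subset\mathbb R^d$. A key $K$, independent of the gradients and the channel, collects all shared and private randomness. Device $n$ sends $x_n=f_n(g_n,K)\in\mathbb R^m$, with $\mathbb E\|x_n\|^2\le P_n$ for every input. A scheme is *peak-limited* if $\|x_n\|^2\le P_n$ always holds. The BS receives

$$y=\sum_n h_nx_n+r,\qquad r\sim\mathcal N(0,\sigma^2I_m).$$

As in [1], the gains are real and constant within the round. We write $\gamma_n=P_n/(d\sigma^2)$ for the SNR and $L=m/d$ for the bandwidth expansion.

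Unencrypted CWPP sends $x_n=u_ng_n$ with $u_n^2\le P_n$. The BS divides $y$ by $\sum_nh_nu_n$ and takes a gradient step. We study the uplink only, since the digital downlink can be encrypted conventionally.

### B. Differential Privacy

A view $\mathcal O$ is $(\epsilon,\zeta)$-DP for device $n$ if

$$\Pr[\mathcal O(g)\in A]\le e^\epsilon\Pr[\mathcal O(g')\in A]+\zeta$$

for all events $A$ and all inputs $g,g'$ that differ only at device $n$. Put $\kappa=\sqrt{2\ln(1.25/\zeta)}$. Adding $\mathcal N(0,\sigma^2I)$ to a function of Euclidean sensitivity $\Delta$ gives $(\epsilon,\zeta)$-DP whenever $\kappa\Delta/\sigma\le\epsilon<1$ [5].

### C. Semantic Security

All distances between probability laws below are total variation distances.

**Definition 1.** A scheme is *$\delta$-secure* if the laws of $(x_1,\dots,x_N)$ under any two input tuples are within distance $\delta$.

This covers any eavesdropper who has no part of the key, whatever her antennas, location or noise level. It also implies MSE-security under every prior. Indeed, the joint law of the inputs and her view is within $\delta$ of a product law with the same input marginal. Her MSE for the average gradient is therefore at least its prior variance minus $4\delta$ (compare [8, Lemma 1]).

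## III. Encrypted OTA-FL Framework

### A. Encryption Mechanism

If all devices apply the same secret uniform rotation, Eve learns only the Gram matrix of their vectors. We append tags that make this matrix almost independent of the data. The difficulty is that no device knows any of the inner products between devices.

*1) Tags for one pair.* Fix $\mu\in(0,1]$ and an integer $\Lambda\ge1$, and set

$$\alpha=\mu/8,\qquad k=\lceil16\Lambda/\alpha^2\rceil,\qquad \ell=k\Lambda+1,\qquad b_j=(2\alpha)^{j-1}.$$

Two devices hold unit vectors $g$ and $g'$. Their key consists of matrices $A_1,\dots,A_\Lambda$ with $k$ rows and scalars $\xi_0,\dots,\xi_\Lambda$. All entries are independent standard Gaussians. The second device computes $p_j'=A_jg'$. The first computes

$$p_j=A_jg,\qquad c_1=-1,\qquad t_j=\frac{c_j}{\|p_j\|},\qquad c_{j+1}=t_j\xi_j,\qquad V=\sum_{j=1}^\Lambda t_j^2 .$$

The tags $a,a'\in\mathbb R^\ell$ consist of the blocks

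$$a_j=\sqrt{\frac{k}{b_j}}\,\frac{c_jp_j}{\|p_j\|^2},\qquad a_j'=\sqrt{\frac{b_j}{k}}\,p_j'\qquad(1\le j\le\Lambda)$$

and the scalars

$$a_0=\xi_0\sqrt{\frac{(4/k-V)_+}{2\alpha}},\qquad a_0'=\sqrt{2\alpha}.$$

A device replaces its tag by zero if the squared norm exceeds $1+\mu$.

Let $\rho=\langle g,g'\rangle$. The first block estimates $-\rho$, but its error variance is proportional to $1-\rho^2$ and would leak information. The second block supplies the missing variance, proportional to $\rho^2$. Its own error is much smaller and is repaired by the third block, and so on.

**Lemma 1.** There is a law $\nu$ on $[-\mu/4,\mu/4]$, depending only on $\mu$ and $\Lambda$, with the following property. For all unit vectors $g,g'$ of any dimension, the law of $\langle g,g'\rangle+\langle a,a'\rangle$ is within $11e^{-\Lambda}$ of $\nu$.

*Proof:* See Appendix A. ∎

*2) The cipher.* Choose amplitudes $u_n>0$ whose *load* satisfies

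$$\omega:=\sum_n\frac{u_n^2}{P_n}\le\frac1{1+\mu}.\tag{1}$$

Put $w_n=(1+\mu)u_n^2/P_n$, $\Lambda=\lceil\ln(11N^2/\delta)\rceil$ and $m=d+\binom N2\ell+N$. Device $n$ forms $v_n\in\mathbb R^m$ as follows. All unspecified coordinates are zero.

- **Step 1: Payload.** The first $d$ coordinates hold $u_ng_n$.
- **Step 2: Tags.** Let $\bar g_n=(g_n,\sqrt{1-\|g_n\|^2}\,e_n)\in\mathbb R^{d+N}$, where $e_n$ is the $n$th basis vector. Each pair $\{n,n'\}$ has its own $\ell$ coordinates and an independent tag key, and computes tags from $\bar g_n$ and $\bar g_{n'}$. Device $n$ writes its tag there, multiplied by $u_n\sqrt{w_{n'}/w_n}$.
- **Step 3: Padding.** One coordinate reserved for device $n$ brings $\|v_n\|^2$ up to $P_n$.

The device sends $x_n=Qv_n$, where $Q$ is an independent Haar-distributed orthogonal matrix common to all devices. The BS holds only the first $d$ columns $Q_1$ of $Q$, and decrypts by computing $Q_1^{\mathsf T}y$.

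### B. Security, Privacy and Convergence Analysis

*1) Security analysis.*

**Theorem 1.** Let $0<\delta<1$ and $0<\mu\le1$, and assume (1). The cipher has $m=d+O(\mu^{-2}N^2\ln^2(N/\delta))$ and $\|x_n\|^2=P_n$. Moreover:

(a) For every $h\in\mathbb R^N$,
$$Q_1^{\mathsf T}y=\sum_nh_nu_ng_n+r',$$
where $r'\sim\mathcal N(0,\sigma^2I_d)$ is independent of the key.

(b) The law of $(x_1,\dots,x_N)$ is within $\delta/2$ of a law that does not depend on the gradients. In particular, the cipher is $\delta$-secure.

*Proof:* See Appendix B. ∎

Neither encryption nor decryption uses the gains. Since $h_n=0$ is allowed, devices may drop out without any recovery step.

*2) Privacy analysis.* The tags also reach the BS, so their effect on privacy must be bounded.

**Lemma 2.** For fixed gains, the view $(Q_1,y)$ of the BS is within $\delta/2$ of a view that depends on the gradients only through $s=\sum_nh_nu_ng_n$. It is $(\epsilon,\zeta+2\delta)$-DP for device $n$ whenever

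$$\frac{2\kappa|h_n|u_n}{\sigma}\sqrt{1+\frac{\omega}{1-(1+\mu/4)\omega}}\le\epsilon<1 .$$

*Proof:* See Appendix C. ∎

*3) Convergence analysis.* Suppose that $0<h_n\le h_{\max}$ and $P_n=P$. The Gaussian-mechanism bound used in [1] allows unencrypted CWPP the common amplitude $u_0=\epsilon\sigma/(2\kappa h_{\max})$. The load of this amplitude is

$$\omega_0=\frac{Nu_0^2}{P}=\frac{\epsilon^2}{4\kappa^2h_{\max}^2\gamma}\cdot\frac Nd,\qquad\gamma=\frac P{d\sigma^2}.$$

**Corollary 1.** Let $0<\epsilon<1$ and $\omega_0\le1/2$. Train for $T$ rounds with fresh keys, $\mu=1$ and $u_n=u_0/\sqrt{1+3\omega_0}$. Then each round is $(\epsilon,\zeta+2\delta)$-DP at the BS, and the whole uplink is $T\delta$-secure. The model iterates have exactly the law of unencrypted CWPP with amplitude $u_0$ and noise variance $(1+3\omega_0)\sigma^2$.

*Proof:* See Appendix C. ∎

Every convergence bound for CWPP therefore carries over with this one change of variance. At fixed SNR and privacy level, both the accuracy loss and the relative bandwidth overhead vanish when $d\gg N^2\ln^2(N/\delta)$. The energy that DP forbids the devices to spend on their gradients pays for the tags.

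## IV. Fundamental Limits of Encrypted OTA-FL

In the lower bounds, the key is arbitrary and the BS may know all of it. The first lemma shows that the data-dependent parts of secure signals cannot add coherently.

**Lemma 3.** Let a $\delta$-secure scheme satisfy $\|x_n\|^2\le RP_n$ always. Let $W\in\mathbb B$ be random and independent of $K$, and put $\bar x_n=\mathbb E[f_n(W,K)\mid K]$. Then for every $b\in\mathbb R^N$,

$$\mathbb E\Big\|\sum_nb_n\big(f_n(W,K)-\bar x_n\big)\Big\|^2\le(1+NR\delta)\sum_nb_n^2P_n .$$

*Proof:* See Appendix D. ∎

### A. Amplitude Region for Linear Decryption

A scheme has *linear decryption with amplitudes* $u_n>0$ if there are a matrix $B\in\mathbb R^{d\times m}$ and offsets $o_n$, all depending only on the key, such that

$$Bf_n(g,K)=u_ng+o_n\quad\text{for all }g\in\mathbb B,\qquad\mathbb E\|B\|_F^2\le d .$$

The last condition normalizes the decrypted noise energy to at most $d\sigma^2$. The encoders may be nonlinear. Additive masks correspond to nonzero offsets.

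**Theorem 2.** For every $m$, a peak-limited $\delta$-secure scheme with linear decryption satisfies

$$\sum_n\frac{u_n^2}{P_n}\le1+N\delta .$$

If the offsets are zero, then also $m\ge d+(1-\delta)N$.

*Proof:* See Appendix D. ∎

Together with Theorem 1, this identifies the closure of the set of amplitudes achievable with arbitrarily small leakage. Encryption shrinks the box $\max_nu_n^2/P_n\le1$ to its inscribed ellipsoid $\sum_nu_n^2/P_n\le1$.

### B. Closed-Form Limit for High-Dimensional Models

**Theorem 3.** Fix $N$, gains $h_n>0$ and SNRs $\gamma_n>0$, and let $S=\sum_nh_n^2\gamma_n$. Consider any sequence of $\delta$-secure schemes with $d\to\infty$, $m/d\to1$ and $\delta\to0$. The encoders and decoder may be nonlinear and may know the gains. Let $D$ be the worst-case MSE for a weighted average of the gradients, with any weights that sum to one. Then

$$\liminf D\ge\frac1{1+S}.$$

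For the weights $h_n^2\gamma_n/S$, the cipher of Theorem 1 attains this limit with $\delta=\exp(-d^{1/3})$ and amplitudes chosen from the gains.

*Proof:* See Appendix D. ∎

Without security, the corresponding limit is $1/\big(1+(\sum_nh_n\sqrt{\gamma_n})^2\big)$, attained by uncoded transmission (compare [4]). Thus received amplitudes add without encryption, while received powers add with it.

### C. Arbitrary Bandwidth and Dimension

Now let $P_n=P$ and $\gamma=P/(d\sigma^2)$. The gains are random, known to the BS and unknown to the devices. We measure the error of an estimate $\hat s$ of the channel-weighted sum by

$$\mathcal E=\mathbb E_h\sup_{g_1,\dots,g_N}\mathbb E\Big\|\hat s-\sum_nh_ng_n\Big\|^2 .$$

Unencrypted CWPP has $\mathcal E=1/\gamma$, and Theorem 1 gives $\mathcal E=(1+\mu)N/\gamma$.

**Assumption 1.** The gains are independent and identically distributed (i.i.d.). For some $\beta>0$ and $\eta\in(0,1]$, their density is at least $\beta/\eta$ on $[1,1+3\eta]$.

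This covers Rayleigh fading. With small $\eta$, it also covers residual misalignment after power control.

**Theorem 4.** There is an absolute constant $c>0$ such that, under Assumption 1, every $\frac12$-secure scheme satisfies

$$\mathcal E\ge c\min\Big\{\frac{N_*}\gamma,\ \eta^2N_*^2\Big\},\qquad N_*=\Big\lfloor\frac{c\beta N}{\Xi^2}\Big\rfloor,\qquad\Xi=(1+L)\ln\frac{N(2+\gamma)}\eta .$$

*Proof:* See Appendix E. ∎

The tags of Theorem 1 are long when $d$ is small compared with $N^2$. The next cipher avoids them by secretly mixing data slots with decoy slots.

**Theorem 5.** For all $N$, $d$ and $\delta\in(0,1)$, put $\Lambda'=\lceil2\ln(18d/\delta)\rceil$. There is a $\delta$-secure scheme with $m=8\max\{d,\Lambda'\}$ that meets the average energy constraints and has $\mathcal E=O(L\Lambda'N/\gamma)$. Only its decoder uses the gains.

*Proof:* See Appendix F. ∎

For a fixed fading law satisfying Assumption 1 and $1/N\le\gamma\le N^{O(1)}$, Theorems 4 and 5 agree up to factors polynomial in $\ln(Nd/\delta)$ whenever $N_*\ge1$.

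**Remark 1.** The energy and error bounds in Theorems 2–4 use security only against simple tests. These tests form one linear combination of the signals, possibly after discarding oversized ones, and measure its energy. The bounds therefore hold equally for computationally secure ciphers.

## V. Conclusion

With a shared key and block fading, unaligned analog aggregation can be made semantically secure. Under linear decryption and equal budgets, the exact price is a factor $N$ in signal power. Nonlinear coding does not improve on this in the regime of Theorem 3, and gains little in that of Theorem 4. For large differentially private models, the price is paid from energy that could not have been used anyway.

The construction uses long, ideal, real-valued keys, and it does not protect against a key holder who colludes with Eve. Its constants are not optimized. The least overhead at optimal power with zero offsets lies between about $N$ and about $N^2$ channel uses, and remains open.

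## Appendix A: Proof of Lemma 1

Let $\mathcal G$ be the event that all $\|p_j\|^2/k$ and $\|p_j'\|^2/k$ lie in $[1-\alpha,1+\alpha]$, and that $|\xi_j|\le\alpha\sqrt k$ for $0\le j\le\Lambda$. By the chi-square and Gaussian tail bounds, each of these $3\Lambda+1$ conditions fails with probability at most $2e^{-k\alpha^2/8}\le2e^{-2\Lambda}$. Hence $\Pr(\mathcal G^c)\le3e^{-\Lambda}$.

*Norms.* On $\mathcal G$ we have $|c_{j+1}|\le2\alpha|c_j|$. Thus $|c_j|\le b_j$ and

$$V\le\frac1{k(1-\alpha)(1-4\alpha^2)}\le\frac2k .$$

For $j\ge1$, both $\|a_j\|^2$ and $\|a_j'\|^2$ are at most $b_j/(1-\alpha)$. Both $a_0^2$ and $a_0'^2$ are at most $2\alpha$. Each tag therefore has squared norm at most

$$\frac1{(1-\alpha)(1-2\alpha)}+2\alpha\le1+7\alpha\le1+\mu .$$

So neither tag is replaced by zero on $\mathcal G$.

*Telescoping.* Write $p_j'=\rho p_j+\sqrt{1-\rho^2}\,q_j$, where $q_j$ is a standard Gaussian vector independent of $p_j$. Then $z_j=\langle p_j,q_j\rangle/\|p_j\|$ is standard Gaussian and independent of $p_j$, and

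$$\langle a_j,a_j'\rangle=c_j\rho+t_j\sqrt{1-\rho^2}\,z_j .$$

Put $\psi_j=\rho\xi_j+\sqrt{1-\rho^2}\,z_j$. Using $c_1=-1$ and $c_{j+1}=t_j\xi_j$, we obtain on $\mathcal G$

$$\rho+\langle a,a'\rangle=\sum_{j=1}^\Lambda t_j\psi_j+\xi_0\sqrt{4/k-V}-\rho\,c_{\Lambda+1}.\tag{2}$$

*The main term is exactly Gaussian.* Let $\tilde t_j=t_j\mathbf 1\{\sum_{i\le j}t_i^2\le2/k\}$. Put $\tilde M=\sum_j\tilde t_j\psi_j$ and $\tilde V=\sum_j\tilde t_j^2\le2/k$. The variable $\tilde t_j$ is determined by $p_j$ and the earlier stages, while $\psi_j$ is standard Gaussian and independent of them. Conditioning one stage at a time gives

$$\mathbb E\exp(\mathrm i\lambda\tilde M+\lambda^2\tilde V/2)=1\qquad(\lambda\in\mathbb R).$$

Hence $Y=\tilde M+\xi_0\sqrt{4/k-\tilde V}$ has characteristic function $e^{-2\lambda^2/k}$. That is, $Y\sim\mathcal N(0,4/k)$ for every $\rho$.

*The remainder.* Let $\tilde c=c_{\Lambda+1}\mathbf 1\{|c_{\Lambda+1}|\le(2\alpha)^\Lambda\}$. On $\mathcal G$, expression (2) equals $Y-\rho\tilde c$. Given everything except $\xi_0$, the variable $Y$ is Gaussian with variance at least $2/k$, and $\tilde c$ is constant. Since $\alpha^2k\le17\Lambda$, the laws of $Y-\rho\tilde c$ and $Y$ are within

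$$\frac{(2\alpha)^\Lambda\sqrt k}{2\sqrt\pi}\le4^{1-\Lambda}\sqrt{17\Lambda/\pi}\le7e^{-\Lambda}.$$

Let $\nu$ be $\mathcal N(0,4/k)$ conditioned on $[-2\alpha,2\alpha]$. This conditioning changes the law by at most $2e^{-k\alpha^2/2}\le e^{-\Lambda}$. The three errors sum to $11e^{-\Lambda}$. ∎

## Appendix B: Proof of Theorem 1

By (1), $\sum_nw_n\le1$. Before padding,

$$\|v_n\|^2\le u_n^2\Big(1+(1+\mu)\frac{1-w_n}{w_n}\Big)\le\frac{(1+\mu)u_n^2}{w_n}=P_n,$$

so Step 3 is possible. The bound on $m$ follows from $\ell=O(\Lambda^2/\mu^2)$. Part (a) holds because $Q_1^{\mathsf T}Qv_n=u_ng_n$ and $Q_1$ has orthonormal columns.

For (b), let $\Gamma$ be the Gram matrix of $v_1,\dots,v_N$. Its diagonal is $(P_n)_n$. For $n\ne n'$, the vectors $v_n$ and $v_{n'}$ overlap only in the payload and in their common tag block. Since $\langle g_n,g_{n'}\rangle=\langle\bar g_n,\bar g_{n'}\rangle$,

$$\Gamma_{nn'}=u_nu_{n'}\big(\langle\bar g_n,\bar g_{n'}\rangle+\langle a,a'\rangle\big),$$

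where $a,a'$ are the tags of that pair. For fixed inputs, different pairs are independent. Let $\Gamma^0$ be the symmetric matrix with diagonal $(P_n)_n$ whose normalized entries $\Gamma^0_{nn'}/(u_nu_{n'})$, $n<n'$, are i.i.d. with law $\nu$. By Lemma 1, the laws of $\Gamma$ and $\Gamma^0$ are within $\binom N2\cdot11e^{-\Lambda}\le\delta/2$.

Two tuples with the same Gram matrix differ by an orthogonal map. By Haar invariance, the law of $(Qv_n)_n$ is therefore obtained from that of $\Gamma$ through a fixed Markov kernel. Extend this kernel arbitrarily to matrices that are not positive semidefinite. Kernels do not increase distance, which proves (b). ∎

## Appendix C: Proofs of Lemma 2 and Corollary 1

*Lemma 2.* We may assume $h\ne0$. Write $\sum_nh_nv_n=(s,\tau)$, so that $\|\tau\|^2=h^{\mathsf T}\Gamma h-\|s\|^2$. Given $Q_1$, the remaining columns of $Q$ form a uniformly random orthonormal basis of the complement of its range. The view therefore has the law of

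$$\Big(Q_1,\ Q_1s+\sqrt{h^{\mathsf T}\Gamma h-\|s\|^2}\;\vartheta+r\Big),$$

where $\vartheta$ is a uniform unit vector in that complement and $(Q_1,\vartheta)$ is independent of $\Gamma$.

Put $U=\sum_n|h_n|u_n$, so that $\|s\|\le U$. By Cauchy–Schwarz, $\sum_nh_n^2P_n\ge U^2/\omega$. Since $\nu$ is supported on $[-\mu/4,\mu/4]$,

$$R_0:=h^{\mathsf T}\Gamma^0h\ge(1/\omega-\mu/4)U^2>U^2 .$$

Replacing $h^{\mathsf T}\Gamma h$ by $R_0$ changes the view by at most $\delta/2$. The new view depends on the data only through $s$.

Condition on $(Q_1,\vartheta,R_0)$. On the ball $\|s\|\le U$, the map $s\mapsto(s,\sqrt{R_0-\|s\|^2})$ has squared Lipschitz constant at most

$$1+\frac{U^2}{R_0-U^2}\le1+\frac\omega{1-(1+\mu/4)\omega}.$$

Device $n$ changes $s$ by at most $2|h_n|u_n$. The new view is thus $(\epsilon,\zeta)$-DP by the Gaussian mechanism. Returning to the true view adds at most $(1+e^\epsilon)\delta/2\le2\delta$ to $\zeta$. ∎

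*Corollary 1.* We have $\omega\le\omega_0\le1/2$, so (1) holds. The square root in Lemma 2 is at most $\sqrt{1+8\omega_0/3}$, which gives the privacy claim. Given the entire past, the ciphertexts of a round are within $\delta/2$ of a fixed law. Coupling round by round puts the whole uplink within $T\delta/2$ of a fixed product law. The last claim follows by dividing the identity in Theorem 1(a) by $\sum_nh_nu_n$. ∎

## Appendix D: Proofs of Lemma 3 and Theorems 2 and 3

*Lemma 3.* Put $\Pi=\sum_nb_n^2P_n$ and $C=\mathbb E\|\sum_nb_n\bar x_n\|^2$. The statistic $\|\sum_nb_nx_n\|^2$ lies in $[0,NR\Pi]$. If every device holds $W$, its mean is $C$ plus the left side of the lemma. If the devices hold independent copies of $W$, the signals are independent given $K$, and the mean is at most $C+\Pi$. By security, the two means differ by at most $\delta NR\Pi$. ∎

*Theorem 2.* Take $W$ uniform on the unit sphere and $b_n=u_n/P_n$. Let $z=\sum_nb_n(f_n(W,K)-\bar x_n)$. Then $Bz=\omega W$, where $\omega=\sum_nu_n^2/P_n$. The matrix $B$ has rank $d$, so $\|z\|^2\ge\omega^2W^{\mathsf T}(BB^{\mathsf T})^{-1}W$. By Cauchy–Schwarz and Jensen's inequality,

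$$\mathbb E\|z\|^2\ge\frac{\omega^2}d\,\mathbb E\operatorname{tr}(BB^{\mathsf T})^{-1}\ge\omega^2\,\mathbb E\frac d{\|B\|_F^2}\ge\omega^2 .$$

Lemma 3 with $R=1$ now gives $\omega^2\le(1+N\delta)\omega$.

Next let the offsets be zero. Let $E_n$ be the event that $x_n$ lies outside the span of the other signals. It is certain when only device $n$ has a nonzero gradient. Under the all-zero input, it therefore has probability at least $1-\delta$. Under that input, the signals for which $E_n$ occurs are linearly independent and lie in $\ker B$. Hence $m-d\ge(1-\delta)N$. ∎

*Theorem 3.* Give every device the same $W$, uniform on $\mathbb B$, so that the target is $W$. Project the estimate onto $\mathbb B$. Let $R=\min\{\delta^{-1/2},d\}$, and replace $x_n$ by zero whenever $\|x_n\|^2>RP_n$. This preserves security. It changes the transmission with probability at most $N/R$, so the new MSE is $D'\le D+4N/R=D+o(1)$.

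Apply the Gaussian maximum-entropy bound to the estimation error and to $y$, using Lemma 3 for the latter. This gives

$$\ln\operatorname{vol}(\mathbb B)-\frac d2\ln\frac{2\pi eD'}d\le I(W;y\mid K)\le\frac m2\ln\Big(1+(1+NR\delta)\frac{dS}m\Big).$$

Since $d\operatorname{vol}(\mathbb B)^{2/d}\to2\pi e$ and $R\delta\to0$, we obtain $\liminf D\ge1/(1+S)$.

For achievability, put $\lambda_n=h_n^2\gamma_n/S$, $\mu=d^{-1/12}$ and $u_n^2=\lambda_nP_n/(1+\mu)$. With $\delta=\exp(-d^{1/3})$, Theorem 1 gives $m-d=O(d^{5/6})$. Moreover, $h_nu_n=\lambda_nU$, where $U^2=d\sigma^2S/(1+\mu)$. The estimate $UQ_1^{\mathsf T}y/(U^2+d\sigma^2)$ has MSE at most

$$\frac{d\sigma^2}{U^2+d\sigma^2}\longrightarrow\frac1{1+S}.$$

The limit without security follows in the same way, with $u_n=\sqrt{P_n}$ and the triangle inequality in place of Lemma 3. ∎

## Appendix E: Proof of Theorem 4

We add a virtual group of devices to the received signal with gain $1+\theta$ and subtract it with gain $1$. Each operation reveals little about the group's input. By security, their net effect on the signal is small, but their net effect on the target is large. An accurate decoder would then reveal the input after all.

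Set $\sigma=1$. Let $q=\lceil C_0\Xi\rceil$ for a large absolute constant $C_0\ge3$, so that $q\ge\max\{2,1+L\}$. Let $k=\lfloor\beta N/(32q^2)\rfloor$. For small enough $c$ we have $N_*\le k$, so we may assume $k\ge1$. Put

$$\theta=\min\{\eta,(1536k\gamma)^{-1/2}\},\qquad c_1=e^{-48}/16,\qquad\mathcal E_0=c_1\theta^2k^2,\qquad t^2=\mathcal E_0/d .$$

It suffices to derive a contradiction from $\mathcal E\le\mathcal E_0/2$.

**Step 1: Exchangeable blocks.** Let $J=[1,1+\eta]$. By Assumption 1, we may generate the gains through i.i.d. labels. With probability $\beta/2$ each, a device has label 1 and a gain uniform on $J$, or label 2 and a gain uniform on $(1+\theta)J$. Otherwise its gain follows the remaining part of the law. By Chebyshev's inequality, both labels occur at least $q^2k$ times with probability at least $1/2$. We condition on this event. The average error is then at most $\mathcal E_0$.

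From each label, draw $q^2$ disjoint ordered blocks of $k$ devices uniformly at random. Call these families $\mathcal G_1$ and $\mathcal G_2$. From the remaining devices, draw $q+2$ further blocks in the same way: $A_0$, $A_*$ and a family $\mathcal G'$ of $q$ blocks.

Give each device in a block a *base gain* $b_n$. It equals $h_n$ in $\mathcal G_1$, $h_n/(1+\theta)$ in $\mathcal G_2$, and a fresh uniform sample from $J$ elsewhere. By permutation symmetry, the list of blocks is uniformly distributed. The base gains are i.i.d. and independent of that list. So the blocks, with their base gains, are exchangeable and independent of $K$.

Let $\Omega$ collect the key, labels, gains, blocks and base gains. All mutual informations $I$ and differential entropies $H$ below are conditional on $\Omega$. Give each block $A_i$ an independent $W_i$, uniform on $\mathbb B$, and define

$$V_i=\Big(\sum_{n\in A_i}b_nf_n(W_i,K),\ \frac1t\sum_{n\in A_i}b_nW_i\Big)\in\mathbb R^{m+d}.$$

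Run the scheme with input $W_i$ on each block of $\mathcal G_1\cup\mathcal G_2$ and input zero elsewhere. Let $s=\sum_nh_ng_n$. Take independent $Z_1,Z_2,Z_3\sim\mathcal N(0,I_{m+d}/3)$, and write their sum as $(r,Z_S)$, where $r$ is the channel noise. Put

$$B_1=\sum_{i\in\mathcal G_1}V_i+Z_1,\qquad B_2=(1+\theta)\sum_{i\in\mathcal G_2}V_i+Z_2 .$$

Up to a shift determined by $\Omega$,

$$B_1+B_2+Z_3=(y,\ s/t+Z_S).\tag{3}$$

**Step 2: One extra block is well hidden.** Let $\lambda\in[1,2]$ and $\tau^2\ge q^{-2}$, and let $Z$ be an independent standard Gaussian vector. For any $j$ distinct blocks, put

$$\phi(j)=H\Big(\lambda\sum V_i+\tau Z\Big)-H(\tau Z).$$

By exchangeability, this does not depend on the blocks chosen. Since $q^2\le N$, the maximum-entropy bound gives

$$\phi(j)\le\frac{m+d}2\ln\big(1+16N^3(\gamma+1/\mathcal E_0)\big)\le qd .$$

The last step fixes $C_0$ and uses $1/\mathcal E_0\le(\eta^{-2}+1536\gamma)/c_1$.

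The increment $\phi(j+1)-\phi(j)$ is the information that the noisy sum of $j+1$ blocks carries about the input of one of them. By data processing, it is nonincreasing in $j$. As $\phi(0)=0$,

$$\phi(j+1)-\phi(j)\le\frac{qd}{j+1}.\tag{4}$$

In particular, $O_2=B_2+(1+\theta)V_0$ satisfies $I(W_0;O_2)\le d$.

Next consider $O_1=B_1-V_0$, and let $B'=\sum_{i\in\mathcal G'}V_i+Z/q$. We use the entropic form of Ruzsa's triangle inequality [18]:

$$H(B_1-V_0)+H(B')\le H(B_1+B',\,B'+V_0)\le H(B_1+B')+H(B'+V_0).$$

For the first step, subtract the second component from the first, and then condition the second on $(B_1,V_0)$. It follows that

$$I(W_0;O_1)\le\big[H(B_1+B')-H(B_1)\big]+\big[H(B'+V_0)-H(B')\big].$$

The second bracket is at most $d$ by (4). In the first, the $q$ added blocks contribute at most $q\cdot qd/q^2=d$. By data processing, the added noise contributes at most

$$H(Z_1+Z/q)-H(Z_1)\le\frac{3(m+d)}{2q^2}\le d .$$

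Thus $I(W_0;O_1)\le3d$.

**Step 3: Security bounds the signal of a block.** Match each $n\in A_0$ with the device $n^*$ in the same position of $A_*$. Consider

$$F=\sum_{n\in A_0}b_n(x_n-x_{n^*}).$$

Under the all-zero input, swapping the two devices in any one position preserves the joint law and negates that term. The cross terms therefore vanish, and $\mathbb E\|F\|^2\le16kP$. Hence $\|F\|^2>256kP$ has probability at most $1/16$. By security, it has probability at most $9/16$ when $A_0$ holds $W_0$ and all other devices hold zero.

For a common key, the difference of these two values of $F$ is

$$\Delta=\sum_{n\in A_0}b_n\big(f_n(W_0,K)-f_n(0,K)\big).$$

So the event $\mathcal F=\{\|\Delta\|^2\le1024kP\}$ has probability at least $3/8$. The observation $O_3=Z_3-(\theta\Delta\mathbf 1_{\mathcal F},0)$ satisfies

$$I(W_0;O_3)\le\tfrac32\theta^2\cdot1024kP\le d .$$

**Step 4: Contradiction.** The three observations are independent given $(W_0,\Omega)$. Their sum $O$ therefore satisfies $I(W_0;O)\le5d$.

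Let $\bar b=\sum_{n\in A_0}b_n\ge k$. After removing a shift determined by $\Omega$, identity (3) shows that on $\mathcal F$

$$O=\big(y,\ (s+\theta\bar bW_0)/t+Z_S\big).$$

Apply the decoder to the first component of $O$. Subtract its output from $t$ times the second component, and divide by $\theta\bar b$. On $\mathcal F$, the result $\hat W$ satisfies

$$\hat W-W_0=\frac{s-\hat s+tZ_S}{\theta\bar b}.$$

The right side has second moment at most $2\mathcal E_0/(\theta k)^2=2c_1$. By Markov's inequality, $\|\hat W-W_0\|\le4\sqrt{c_1}=e^{-24}$ with probability at least $3/8-1/8=1/4$. If $W_0$ were independent of $(O,\Omega)$, this probability would be at most $e^{-24d}$. Data processing for relative entropy gives

$$I(W_0;O)\ge\tfrac14\cdot24d-\ln2>5d,$$

a contradiction. ∎

## Appendix F: Proof of Theorem 5

We use Kashin's representation [19]. There is an absolute constant $C_K$ and, for every $d$, a matrix $F\in\mathbb R^{d\times2d}$ with $FF^{\mathsf T}=I_d$ such that each $g\in\mathbb B$ equals $C_Kd^{-1/2}Fv$ for some $v\in[-1,1]^{2d}$. The devices transmit these $2d$ coefficients.

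*One slot.* Let device $n$ hold a coefficient $v_n\in[-1,1]$, and put $t=(8N\Lambda')^{-1/2}$. Let $\varphi$ and $\varphi_t$ be the densities of $\mathcal N(0,I_N)$ and $\mathcal N(t\mathbf 1,I_N)$. Under $\varphi_t$, the variable $\ln(\varphi_t/\varphi)$ is Gaussian with mean $1/(16\Lambda')$ and variance $1/(8\Lambda')$. Therefore

$$\xi:=\int(\varphi_t-2\varphi)_+\le\Pr_{\varphi_t}\big[\ln(\varphi_t/\varphi)>\ln2\big]\le e^{-\Lambda'}.$$

The density $\pi=(2\varphi-\varphi_t)_+/(1+\xi)$ satisfies $\pi\le2\varphi$, and $(\pi+\varphi_t)/2$ is within $\xi$ of $\varphi$. A secret fair coin selects one of two modes.

- In a *data slot*, device $n$ sends $tv_n+o_n$. The $o_n$ are i.i.d. standard Gaussian masks known to the BS.
- In a *decoy slot*, it sends $v_nz_n+\sqrt{1-v_n^2}\,z_n'$. Here $z\sim\pi$ is part of the key, and the $z_n'$ are independent standard Gaussians.

The kernel used in a decoy slot maps $\varphi$ to $\varphi$. It maps $\varphi_t$ to $\mathcal N(tv,I_N)$, which is the law of a data slot. Averaged over the coin, the slot is therefore within $e^{-\Lambda'}$ of $\varphi$, whatever the coefficients are. In either mode, each symbol has second moment at most $2$.

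*The round.* Use $m$ slots with independent keys, and scale all symbols by $\sqrt{P/(2m)}$. Each slot operates on the first coefficient not yet sent in a data slot, or on zero once all have been sent. Coupling slot by slot puts the transmission within $me^{-\Lambda'}$ of a fixed product law.

By Hoeffding's inequality, fewer than $2d$ data slots occur with probability at most $e^{-m/8}\le e^{-\Lambda'}$. We condition the coins on there being at least $2d$. The scheme is then $2(m+1)e^{-\Lambda'}$-secure, and

$$2(m+1)e^{-\Lambda'}\le18d\,e^{-\Lambda'/2}\le\delta .$$

The BS knows the coins. It keeps the first $2d$ data slots, undoes the scaling, subtracts $\sum_nh_no_n$ from each, and applies $C_Kd^{-1/2}F/t$. The result is unbiased for $\sum_nh_ng_n$. For every $h$, its MSE is

$$\frac{2mC_K^2\sigma^2}{Pt^2}=\frac{16C_K^2L\Lambda'N}\gamma .\qquad∎$$
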